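# Beating $T^{3/4}$ with One-Bit Threshold Feedback in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many platforms make an offer to several parties at once and learn only whether all of them accept. With $d$ parties, a known Lipschitz payoff and thresholds that are i.i.d. over time, regret $\tilde O(T^{3/4})$ is achievable for every $d$. Whether this rate can be improved has been open for $d\ge3$. We prove that it can be improved in every dimension, even when the thresholds are adversarial. We also prove that the improvement is necessarily exponentially small in $d$. The minimax regret exponent is $3/4-\exp(-\tilde\Theta(d))$.

## 1 Introduction

Many transactions need the consent of several parties. Each party has a private threshold, and a platform that proposes terms often sees nothing but the final outcome. This work asks how much the platform must lose while it learns which terms to propose.

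For example, a broker offers payments to a few suppliers and quotes prices to a few customers. The deal closes if everyone agrees. When it fails, the broker does not find out who objected, or by how much.

A uniform grid over the offers to $d$ parties gives regret $\tilde O(T^{(d+1)/(d+2)})$ after $T$ rounds. Castiglioni, Lunghi and Marchesi [5] showed that for i.i.d. thresholds the regret is only $\tilde O(T^{3/4})$, for every fixed $d$. They ask whether this rate can be improved, and obtain $\tilde O(T^{7/10})$ when $d=2$ [6]. To our knowledge, $T^{3/4}$ has remained the best general bound for every $d\ge3$.

The $T^{3/4}$ algorithm first estimates the acceptance probability of every offer, and pays a constant price for each experiment. To do better, a platform has to experiment close to the offers that still look good. The difficulty is that these offers can form an irregular set, whereas the estimation method relies on the product structure of the cube.

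### 1.1 Main results

Let $\alpha_d$ be the exponent of $T$ in the minimax regret, and write
$$\kappa(A)=\frac{3A-2}{4A-2}=\frac34-\frac1{8A-4}.$$
We prove that, for both i.i.d. and adversarial thresholds,
$$\kappa\big(2^{\lceil d/2\rceil}\big)\;\le\;\alpha_d\;\le\;\kappa\big(\lfloor e\,d!\rfloor\big).$$

The upper bound answers the question above positively in every dimension. In the i.i.d. case it is attained by an explicit algorithm that runs in polynomial time for fixed $d$. The lower bound shows that the gain over $3/4$ is exponentially small. It also gives $\alpha_3\ge5/7>7/10$, so with i.i.d. thresholds three parties are strictly harder than two.

The two bounds coincide at $d=1$. We do not determine the exact exponent for $d\ge2$.

### 1.2 Related work

Our problem belongs to the literature on *learning posted prices*. Kleinberg and Leighton [13] established the $T^{2/3}$ rate in one dimension. Versions with several parties arise in bilateral trade [8] and joint advertising [1]. The closest works are [5, 6]. From [5] we take the idea that a probability measure has few heavy boxes, and that these boxes approximately determine its distribution function.

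More is known for particular payoffs. The optimal rate for profit in bilateral trade is studied in [3, 7], and [3] obtains $\tilde O(T^{2/3})$ against an oblivious adversary. Bacchiocchi et al. [2] give support-dependent rates for affine profit with many parties. We allow every Lipschitz payoff and every distribution.

We pass from estimation to adversarial regret with the *information-theoretic* argument of Russo and Van Roy [14], combined with minimax duality as in Bubeck et al. [4]. Foster et al. [12] develop this approach in general. Our i.i.d. algorithm uses successive elimination [11].

Our lower bound makes informative actions costly, as Cesa-Bianchi et al. [9] do for bilateral trade, and ends with the usual change of measure for bandits [10]. One step is a weighted version of *sparse-grid interpolation* [15]. The new ingredients are the decomposition in Lemma 1 and the recursive construction in Lemma 4.

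### 1.3 Organization

Section 2 describes the model. Sections 3 and 4 state the upper and lower bounds and explain the ideas behind them. Section 5 discusses what remains open. All proofs are in the appendix.

## 2 Modeling threshold feedback

There are $d$ parties and a known horizon $T\ge2$. The platform knows a payoff function $g:[0,1]^d\to[-1,1]$ that is $1$-Lipschitz in the $\ell_1$ norm. In round $t$ the parties have a hidden vector of thresholds $V_t\in[0,1]^d$. The platform posts an offer $x_t\in[0,1]^d$, observes only
$$Y_t=\mathbf 1\{V_t\le x_t\},$$
and earns $g(x_t)Y_t$. Inequalities between vectors are coordinatewise, and $[0,x]$ denotes the orthant $\{v:v\le x\}$.

In the *adversarial* model the sequence $V_1,\dots,V_T$ is arbitrary and fixed in advance. The regret is
$$R_T=\sup_x\sum_{t=1}^T g(x)\mathbf 1\{V_t\le x\}-\mathbb E\sum_{t=1}^T g(x_t)Y_t .$$
In the *i.i.d.* model the $V_t$ are drawn independently from an unknown distribution $\mu$, with $F(x)=\mu[0,x]$. The regret is
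$$R_T=T\sup_x g(x)F(x)-\mathbb E\sum_{t=1}^T g(x_t)Y_t .$$
An upper bound in the first model implies the same bound in the second.

The minimax regret is the worst case over $g$ of the best guarantee that a policy can give for that $g$. Throughout, $d$ is fixed. The notation $\tilde O$ and $\tilde\Omega$ hides factors $C(\log T)^C$, where $C$ depends only on $d$.

### 2.1 Offers, thresholds and payoffs

For a supplier, the threshold is her cost and the offer is her payment. For a customer with value $b$ who is quoted the price $p$, we take threshold $1-b$ and offer $1-p$. The broker's profit is then affine in $x$, and fits the model after division by $d$. The coordinates of $V_t$ may be arbitrarily dependent, and $\mu$ may have atoms.

## 3 Achievability

In this section we show that the platform can do most of its learning near good offers.

### 3.1 Formal result

**Proposition 1.** *Let $d\ge1$ and $A=\lfloor e\,d!\rfloor$. For every payoff $g$ there is a randomized policy with $R_T=\tilde O(T^{\kappa(A)})$ on every sequence of thresholds.*

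This policy is obtained from the minimax theorem, and we make no claim about its running time. For i.i.d. thresholds we have an explicit one.

**Proposition 2.** *Let $d\ge2$ and $A=\lfloor e\,d!\rfloor$. In the i.i.d. model, an elimination algorithm achieves $R_T=\tilde O(T^{\kappa(A)})$. For fixed $d$ it uses polynomially many arithmetic operations and evaluations of $g$.*

### 3.2 Remarks

Suppose we want to know $F$ within $\varepsilon$ on a set $Q$ of nearly optimal offers. Querying the corners of about $1/\varepsilon$ heavy boxes would suffice, but those corners may be far from $Q$.

Instead, we move each $q\in Q$ to a nearby representative in $Q$, one coordinate at a time. Each move changes the orthant by a slab that is thin in one coordinate. We then move the long sides of that slab to another representative, which creates boxes that are thin in two coordinates. After $d$ stages only small boxes remain.

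Each stage moves over a much longer distance than the previous one. As a result, the boxes of a given stage have corners very close to $Q$, and yet they share only a few positions for their long sides. The saving from the first property outweighs the duplication from the second by a polynomial factor.

## 4 Hardness

The hierarchy of distances in the previous section makes the gain decay rapidly with $d$. We now show that exponential decay cannot be avoided.

### 4.1 Formal result

**Proposition 3.** *Let $d\ge1$ and $A=2^{\lceil d/2\rceil}$. For every sufficiently large $T$ there is a $1$-Lipschitz payoff $g:[0,1]^d\to[0,1]$ such that every policy has $R_T=\tilde\Omega(T^{\kappa(A)})$ on some i.i.d. instance.*

**Corollary.** *In either model, let $\alpha_d$ be the limit superior of $\log(\text{minimax regret})/\log T$. Then*
$$\frac1{8e\,d!}\;\le\;\frac34-\alpha_d\;\le\;2^{-d/2-2}.$$

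### 4.2 Remarks

The construction starts from $n$ possible bumps in one dimension. Two further coordinates split each bump into $K$ versions, arranged along an antidiagonal. The split leaves a trace, but the trace is visible only at distance about $1/K$ from the antidiagonal, and the payoff makes such offers costly.

The next two coordinates split the bumps again, and this also dilutes all earlier traces. Each pair of coordinates therefore roughly halves the advantage that the platform can gain.

The table compares the exponents for small $d$. For $d=2$ and i.i.d. thresholds, the upper bound of [6] is better than ours.

| $d$ | Lower bound (i.i.d.) | Upper bound (adversarial) | Earlier upper bound (i.i.d.) |
|---|---|---|---|
| 1 | $2/3$ | $2/3$ | $2/3$ |
| 2 | $2/3$ | $13/18$ | $7/10$ |
| 3 | $5/7$ | $23/31$ | $3/4$ |
| 5 | $11/15$ | $488/651$ | $3/4$ |

## 5 Discussion

We have shown that the $T^{3/4}$ rate is suboptimal in every fixed dimension, and that independence over time is not needed to improve on it. On the other hand, $3/4$ is the smallest exponent that is valid for all $d$, and the optimal exponents approach it exponentially fast.

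### 5.1 Future work

Our bounds place $\log\frac1{3/4-\alpha_d}$ between $\Omega(d)$ and $O(d\log d)$, and we leave this gap open. The payoff in Proposition 3 depends on $T$ and is not affine, so profit maximization may admit better rates. An efficient policy for the adversarial model would also be useful.

### 5.2 The bigger picture

The number of queries needed to find an $\varepsilon$-optimal offer is $\varepsilon^{-3}$ up to logarithms in every fixed dimension [5]. Regret behaves differently, because it also depends on where the queries are made. Additional parties barely increase the amount of information the platform needs, but they can force it to collect that information farther from the good offers.

## A Appendix

### A.1 Preparation for the upper bounds

**Discretization.** Let $N=2^L$ with $T\le N<2T$. Let $G$ consist of $N$ equally spaced points of $[0,1]$, including both ends, and put $X=G^d$.

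Round an offer $x$ up to $X$ if $g(x)\ge0$, and down otherwise. For every threshold vector this loses at most $d/(N-1)$, so the total loss is at most $2d$. For offers in $X$, rounding the thresholds up to $X$ changes nothing. We therefore assume that offers and thresholds lie in $X$. All intervals in Sections A.1–A.3 are intervals of $G$.

For a distribution $\mu$ on $X$, write $f=gF$ and $\Gamma(x)=\max_X f-f(x)\in[0,2]$.

**Scales.** Define
$$A_d=1,\qquad A_k=1+(d-k)A_{k+1}\quad(0\le k<d).$$
Then $A_0=\sum_{i=0}^d d!/i!=\lfloor e\,d!\rfloor$. Put $\beta=2/A_0\in(0,1]$, so that $\kappa(A_0)=(3-\beta)/(4-\beta)$. We will use
$$kA_k\le A_1\le A_0/2\qquad(1\le k\le d).\tag{1}$$
The first inequality holds because $A_k\ge2A_{k+1}$, so that $kA_k$ is nonincreasing for $k\ge1$. The second is the case $k=0$ of $A_k\ge 2A_{k+1}$.

For the rest of this subsection, fix $\mu$, an accuracy $\varepsilon\in(0,1]$ and a nonempty set $Q\subseteq\{\Gamma\le8\varepsilon\}$. Set
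$$m=\lceil\varepsilon^{-\beta}\rceil,\qquad \Delta_k=m^{-A_k}\quad(1\le k\le d).$$
For each coordinate $j$, fix a nondecreasing function $M_j:G\to[0,1]$ that is uniformly within $\Delta_1$ of the $j$th marginal distribution function.

For $k\ge1$, the *level-$k$ intervals* of coordinate $j$ are the nonempty level sets of
$$u\mapsto\big\lfloor (u+M_j(u))/\Delta_k\big\rfloor .$$
There are at most $3/\Delta_k$ of them. The level-$0$ intervals are the singletons. Each level refines the next, since $\Delta_{k+1}/\Delta_k$ is an integer.

The difference $|F(z)-F(\rho)|$ is at most the sum of the differences of the marginal distribution functions. Hence, if $z$ and $\rho$ share their level-$k$ interval in every coordinate and $k\ge1$, then
$$|f(z)-f(\rho)|\le\|z-\rho\|_1+|F(z)-F(\rho)|\le d(\Delta_k+2\Delta_1)\le3d\Delta_k.\tag{2}$$

**Tubes.** Let $J\subseteq\{1,\dots,d\}$ have size $k$. Call two points of $Q$ *$J$-equivalent* if they share their level-$k$ interval in each coordinate of $J$, and their level-$(k+1)$ interval in each other coordinate. Choose a representative $\rho\in Q$ from each class. If $I_j$ is the level-$k$ interval of $\rho_j$, the *tube* of this class is
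$$U=\prod_{j\in J}(\min I_j,\max I_j]\times\prod_{j\notin J}[0,\rho_j].$$

A *segment* of $U$ is obtained by replacing each factor with $j\in J$ by some $(a_j,b_j]$, where $a_j\le b_j$ both lie in $I_j$. By inclusion–exclusion, the indicator of a segment is a signed sum of $2^k$ indicators of orthants $[0,z]$. Here and below, a signed sum has coefficients $\pm1$. We call these points $z$ the *corners* of the segment. Each corner shares all its level-$k$ intervals with $\rho$.

**Lemma 1.** *For every $q\in Q$, the indicator of $[0,q]$ is a signed sum of at most $A_0$ indicators of segments.*

*Proof.* Fix $q$. A *$k$-box* is a set
$$B=\prod_{j\in J}(a_j,b_j]\times\prod_{j\notin J}[0,x_j],\qquad |J|=k,$$
in which each of $a_j,b_j,x_j$ lies in the level-$k$ interval of $q_j$. We show by downward induction on $k$ that the indicator of a $k$-box is a signed sum of at most $A_k$ indicators of segments. A $d$-box is itself a segment.

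For $k<d$, let $\rho$ represent the $J$-class of $q$. Replace $x_j$ by $\rho_j$ for the coordinates $j\notin J$, one at a time. The final set is a segment of the tube of $\rho$.

The replacement in coordinate $j$ adds or removes a box whose $j$th factor is the half-open interval between $x_j$ and $\rho_j$. All numbers defining this box lie in the level-$(k+1)$ intervals of $q$, so it is a $(k+1)$-box. Thus $1+(d-k)A_{k+1}=A_k$ segments suffice. Finally, $[0,q]$ is a $0$-box. ∎

**Pieces.** Fix a tube $U$ with index set $J$ of size $k$. Consider the boxes $R$ that are dyadic intervals of $G$ in the coordinates of $J$, and all of $G$ elsewhere. Arrange them in a tree, in which the parent of $R$ is obtained by doubling its first side that is not all of $G$. Each node has at most $2k$ children, and each point lies in $(L+1)^k$ nodes.

The sets $U\cap R$, indexed by this tree, are the *pieces* of $U$. A nonempty piece is a segment, and we assign no corners to an empty one. Every segment is a disjoint union of at most $(2L)^d$ pieces. With
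$$\Lambda=A_0(2L)^d,\qquad \tau=\frac{\varepsilon}{4\Lambda},$$
Lemma 1 shows that
$$\mathbf 1_{[0,q]}\text{ is a signed sum of at most }\Lambda\text{ indicators of pieces, for each }q\in Q.\tag{3}$$

A piece is *heavy* if its $\mu$-mass exceeds $\tau$. It is *exposed* if it is a root or its parent is heavy. The tube $U$ has at most
$$1+2k(L+1)^k\mu(U)/\tau\tag{4}$$
exposed pieces. A piece that is not exposed lies inside an exposed piece of mass at most $\tau$, namely the first piece on its path from the root that is not heavy.

Let $\mathcal D$ list the corners of all exposed pieces of all tubes, with repetitions.

**Lemma 2.** *There is $W=\tilde O(1)$, depending only on $d$ and $T$, such that*
$$\sum_{z\in\mathcal D}\big(\Gamma(z)+\varepsilon\big)\le W\varepsilon^{-1+\beta}.$$

*Proof.* We bound the contribution of each of the $2^d$ sets $J$.

Suppose $|J|=k\ge1$, and let $E=(3/\Delta_{k+1})^{d-k}$, with $E=1$ when $k=d$. There are at most $E(3/\Delta_k)^k$ tubes. A point lies in at most $E$ of them, because it determines the intervals $I_j$ for $j\in J$. Their masses therefore sum to at most $E$.

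By (1), $\Delta_k^{-k}\le m^{A_0/2}=O(1/\varepsilon)$. In particular $\varepsilon=O(\Delta_k)$. Summing (4) gives $\tilde O(E/\varepsilon)$ corners, and by (2) each has $\Gamma(z)+\varepsilon=O(\Delta_k)$. The recursion for $A_k$ gives $E\Delta_k\le3^d/m$. The contribution is therefore $\tilde O(1/(m\varepsilon))$.

For $J=\emptyset$ there are at most $(3/\Delta_1)^d=3^dm^{A_0-1}$ tubes. Each has a single corner, which lies in $Q$. The contribution is $O(\varepsilon m^{A_0-1})=O(1/(m\varepsilon))$.

Since $1/m\le\varepsilon^\beta$, the lemma follows. ∎

### A.2 Proof of Proposition 1

After discretization there are finitely many deterministic policies and finitely many threshold sequences. By von Neumann's minimax theorem, it suffices to bound the expected regret under an arbitrary known prior on sequences.

Let $x^*\in X$ be a best offer in hindsight, chosen as a function of the sequence. Fix a round $t$ and condition on the history. Let $\mu$ be the conditional law of $V_t$, with $F$ and $\Gamma$ as above. Let $\pi$ be the conditional law of $x^*$. Write $\mu^y$ and $F^y$ for the law and distribution function of $V_t$ given also $x^*=y$.

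The expected regret in this round from posting $z$ is
$$\Gamma(z)+\sum_y\pi(y)\Big[g(y)\big(F^y(y)-F(y)\big)-\Gamma(y)\Big].\tag{5}$$
Define
$$D(z)=\sum_y\pi(y)\big(F^y(z)-F(z)\big)^2 .$$
By Pinsker's inequality, the conditional mutual information between $x^*$ and $\mathbf 1\{V_t\le z\}$ is at least $2D(z)$.

**Bounding the sum in (5).** Let $\varepsilon_i=2^{-i}$ for $0\le i\le I$, where $\eta=\varepsilon_I$ is the largest power of two that is at most $T^{-1/(4-\beta)}$. Apply Section A.1 with accuracy $\varepsilon_i$, the set $Q_i=\{\Gamma\le2\varepsilon_i\}$ and the exact marginals of $\mu$. Call the resulting list $\mathcal D_i$.

Given $y$, let $i$ be the largest index with $y\in Q_i$. It exists because $Q_0=X$, and it satisfies $\varepsilon_i\le\Gamma(y)+\eta$. Put
$$b=\max_{z\in\mathcal D_i}|F^y(z)-F(z)|.$$

An exposed piece $P$ has $|\mu^y(P)-\mu(P)|\le2^db$. Any other piece lies in an exposed piece of $\mu$-mass at most $\tau$. Its masses under $\mu$ and $\mu^y$ therefore both lie in $[0,\tau+2^db]$. By (3) and the inequality $u\le\varepsilon_i/4+u^2/\varepsilon_i$,
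$$|F^y(y)-F(y)|\le\frac{\varepsilon_i}4+2^d\Lambda b\le\frac{\varepsilon_i}2+\frac{4^d\Lambda^2}{\varepsilon_i}\sum_{z\in\mathcal D_i}\big(F^y(z)-F(z)\big)^2 .$$
Averaging over $y$, the sum in (5) is at most
$$\eta+4^d\Lambda^2\sum_{i=0}^I\frac1{\varepsilon_i}\sum_{z\in\mathcal D_i}D(z).\tag{6}$$

**Choosing the offer.** Let $\gamma=\eta^{3-\beta}/(2W)$. For every $i$, post each entry of $\mathcal D_i$ with probability $\gamma/\varepsilon_i$. With the remaining probability, post a maximizer of $f$.

Lemma 2 gives $|\mathcal D_i|\le W\varepsilon_i^{-2+\beta}$. The probabilities assigned to the lists therefore sum to at most $\gamma W\sum_i\varepsilon_i^{-3+\beta}\le1$. The lemma also gives
$$\mathbb E\,\Gamma(x_t)\le\gamma W\sum_i\varepsilon_i^{-2+\beta}\le\eta .$$

The double sum in (6) is at most $\mathbb E D(x_t)/\gamma$. Given the history, $x_t$ is independent of the threshold sequence. Hence the expected regret of the round is at most
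$$2\eta+\frac{4^d\Lambda^2}{2\gamma}\,\mathcal I_t,$$
where $\mathcal I_t$ is the conditional mutual information between $x^*$ and $(x_t,Y_t)$.

By the chain rule, $\sum_t\mathbb E\,\mathcal I_t\le\log|X|$. The total regret is thus at most
$$2d+2\eta T+4^d\Lambda^2W\eta^{-3+\beta}\log|X|=\tilde O\big(T^{(3-\beta)/(4-\beta)}\big).\qquad∎$$

### A.3 Proof of Proposition 2

**Searching a tree.** Given a tree of pieces and a tolerance $\tau$, start at the root. Estimate the mass of each visited piece within $\tau$ by posting each of its corners $\tilde O(\tau^{-2})$ times. Visit its children if the estimate exceeds $2\tau$. Assign the estimate $0$ to all unvisited pieces.

By Hoeffding's inequality, the sample sizes can be chosen so that each estimate fails with conditional probability at most $T^{-2}$. At most $T$ estimates use any samples, so failures add $O(1)$ to the regret. Assume from now on that there are none.

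Then only exposed pieces are visited. An unvisited piece lies inside a visited piece of mass at most $3\tau$. Hence every piece is estimated within $3\tau$.

**The algorithm.** Start with $Q=X$. For $\varepsilon=1,\frac12,\dots,\eta$, with $\eta$ as in Section A.2, perform the following steps.

1. For each coordinate $j$, search the tree of dyadic slabs in that coordinate with tolerance $\Delta_1/(6L)$. The mass of a slab is determined by at most two values of $F$, at offers whose other coordinates equal $1$. Summing slabs estimates the marginal distribution function within $\Delta_1$. Take the running maximum and clip to $[0,1]$ to obtain $M_j$. This does not increase the uniform error.
2. Form the tubes of Section A.1 and search each with tolerance $\tau=\varepsilon/(4\Lambda)$. By (3), this gives estimates $\hat F(q)$ with error at most $\varepsilon$ for all $q\in Q$.
3. Keep those $q\in Q$ for which $g(q)\hat F(q)$ is within $2\varepsilon$ of its maximum over $Q$.

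Afterwards, post any surviving offer. Stop whenever the horizon is reached. Since $|X|\le(2T)^d$, the computation is polynomial for fixed $d$.

**Bounding the regret.** Step 3 keeps a maximizer of $f$ and leaves only offers with $\Gamma\le4\varepsilon$. The hypothesis $Q\subseteq\{\Gamma\le8\varepsilon\}$ therefore holds at the start of every phase.

By the count in (4), step 1 takes $\tilde O(\Delta_1^{-3})=\tilde O(\varepsilon^{-6A_1/A_0})$ rounds. For $d\ge2$ we have $6A_1\le1+3dA_1=3A_0-2$, so this is $\tilde O(\varepsilon^{-3+\beta})$. By Lemma 2, step 2 incurs regret $\tilde O(\varepsilon^{-2}\cdot\varepsilon^{-1+\beta})$.

Summing over the phases gives
$$R_T=\tilde O(\eta^{-3+\beta})+4\eta T=\tilde O\big(T^{(3-\beta)/(4-\beta)}\big).\qquad∎$$

### A.4 Proof of Proposition 3

It suffices to treat $d=2S+1$. For even $d$, add a coordinate in which the threshold is always $0$ and on which $g$ does not depend.

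Let $m\ge2$ be an integer, chosen at the end, and put
$$K_s=m^{2^{S-s}}\quad(0\le s\le S),\qquad n=K_0 .$$
Then
$$K_{r+1}\cdots K_S=K_r/m\qquad(0\le r\le S).\tag{7}$$
Until $m$ is chosen, $\tilde O$ hides powers of $\log n$. We write $\|\nu\|$ for the total absolute mass of a signed measure, and $\nu=\nu^+-\nu^-$ for its decomposition into positive and negative parts.

**Interpolation.** In a product of finite totally ordered sets, a *lower orthant* is a product of initial segments, which may be empty.

**Lemma 3.** *Let $\Omega$ be a product of $k\le d$ totally ordered sets, each of size at most $n+1$. Let $\lambda\ge0$ be a measure on $\Omega$ with mass $\tilde O(1)$. There are a set $Z\subseteq\Omega$ of size $\tilde O(n)$ and a linear map $\Pi$ from signed measures on $\Omega$ to signed measures on $Z$ such that $\|\Pi\delta_w\|=\tilde O(1)$ for all $w$, and*
$$\sum_w\lambda(w)\,\big|(\delta_w-\Pi\delta_w)(O)\big|=\tilde O(1/n)$$
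*for every lower orthant $O$.*

*Proof.* Identify the $j$th factor with $\{0,\dots,n_j-1\}$. The lower orthants are the sets $O_x=\{w:w_j<x_j\text{ for all }j\}$ with $0\le x_j\le n_j$. Let $\ell$ be minimal with $2^\ell>n+1$.

Consider the dyadic intervals of $\{0,\dots,2^\ell-1\}$. If $w_j<x_j$, exactly one of them has $w_j$ in its left half and $x_j$ in its right half. Otherwise none does. Therefore
$$\mathbf 1\{w\in O_x\}=\sum_R\mathbf 1\{w\in R\}\,\mathbf 1\{x\in R'\},\tag{8}$$
where $R$ ranges over products of left halves and $R'$ is the product of the corresponding right halves.

By inclusion–exclusion, $x\mapsto\mathbf 1\{x\in R'\}$ is a signed sum of $2^k$ functions $\mathbf 1\{z_j<x_j\text{ for all }j\}$ with $z\ge0$. Those with $z\notin\Omega$ vanish for all admissible $x$. The others define a signed measure $\omega_R$ on at most $2^k$ points of $\Omega$, with $\|\omega_R\|\le2^k$ and $\omega_R(O_x)=\mathbf 1\{x\in R'\}$.

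Define
$$\Pi\delta_w=\sum_{R\ni w,\ \lambda(R)>1/n}\omega_R .$$
Each $w$ lies in at most $\ell^k$ boxes $R$. This bounds $\|\Pi\delta_w\|$. It also shows that at most $n\ell^k\lambda(\Omega)$ boxes have $\lambda(R)>1/n$, which bounds the total support $Z$.

For fixed $x$, at most $\ell^k$ boxes have $x\in R'$. By (8), the error at $w$ is the number of these that contain $w$ and have $\lambda(R)\le1/n$. Its integral against $\lambda$ is at most $\ell^k/n$. ∎

**Blocks.** We first work with integer coordinates. Block $0$ has one coordinate, and each block $s=1,\dots,S$ has two. The coordinates of block $s$ range over $\{0,\dots,2K_s+1\}$. Let $\Omega_s$ be the set of points in blocks $0,\dots,s$ whose coordinates are all odd.

A *label* of length $s+1$ is a tuple $c=(i_0,\dots,i_s)$ with $1\le i_r\le K_r$. Its *candidate* $q_c$ equals $2i_0$ in block $0$ and $(2i_r,\,2(K_r+1-i_r))$ in block $r\ge1$.

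Consider a block $s\ge1$ and write $K=K_s$. A value of this block is *aligned with* $i\in\{1,\dots,K\}$ if it lies in
$$\{2i-1,\,2i\}\times\{2(K+1-i)-1,\ 2(K+1-i)\}.$$
It is *aligned* if it is aligned with some $i$.

For $1\le a\le K+1$ and $0\le b\le K$, let $\langle a,b\rangle$ be the unit mass at $(2a-1,\,2(K+1-b)-1)$. This point lies below a value aligned with $i$ exactly when $a\le i\le b$. Consequently the signed measure
$$\sigma_i=\langle1,i-1\rangle+\langle i,i\rangle+\langle i+1,K\rangle-\langle1,K\rangle$$
has distribution function zero at every aligned value.

**Lemma 4.** *For each $0\le s\le S$ there are a set $H_s\subseteq\Omega_s$ with $n\le|H_s|=\tilde O(n)$, and signed measures $\nu_c$ on $\Omega_s$, one for each label of length $s+1$, with the following properties.*

1. *$\|\nu_c\|=\tilde O(1)$, and $\nu_c^-$ is supported on $H_s$.*
2. *$\nu_c[0,q_c]=1$.*
3. *Let $x$ be an integer point in blocks $0,\dots,s$. Let $r$ be the last of the blocks $1,\dots,s$ in which $x$ is not aligned, with $r=0$ if there is none. Then*
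$$\operatorname{avg}_c\big|\nu_c[0,x]\big|=\tilde O\Big(\frac1{nK_{r+1}\cdots K_s}\Big).$$

*Proof.* For $s=0$, take $H_0=\Omega_0$ and $\nu_i=\delta_{2i-1}-\delta_{2i+1}$. The distribution function of $\nu_i$ is the indicator of $\{2i-1,2i\}$, so all three properties hold.

Suppose the measures $\nu_c$ have been built for $s-1$, and let $K=K_s$. Apply Lemma 3 to
$$\Omega=\Omega_{s-1}\times\{1,\dots,K\},\qquad \lambda=\operatorname{avg}_{c,i}\ \nu_c^-\otimes\delta_i .$$
Let $\Phi$ be the linear map with $\Phi\delta_{(v,i)}=\delta_v\otimes\sigma_i$. Define
$$\nu_{c,i}=\nu_c\otimes\langle i,i\rangle+\Phi(\mathrm{Id}-\Pi)(\nu_c^-\otimes\delta_i).\tag{9}$$

The norm of this measure is $\tilde O(1)$. Expanding $\sigma_i$ gives
$$\nu_{c,i}=\nu_c^+\otimes\langle i,i\rangle+\nu_c^-\otimes\big(\langle1,i-1\rangle+\langle i+1,K\rangle\big)-\nu_c^-\otimes\langle1,K\rangle-\Phi\Pi(\nu_c^-\otimes\delta_i).$$
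The first two terms are nonnegative. Let $H_s$ consist of $H_{s-1}\times\{(1,1)\}$ and the supports of $\Phi\delta_z$ for $z\in Z$. It supports the last two terms, and $|H_{s-1}|\le|H_s|\le|H_{s-1}|+4|Z|$. This proves property 1.

Write $x=(x',u)$, where $u$ is the value of block $s$. If $u$ is aligned with $i'$, every measure in the range of $\Phi$ gives mass zero to $[0,x]$. Then (9) yields
$$\nu_{c,i}[0,x]=\nu_c[0,x']\,\mathbf 1\{i=i'\}.$$
This proves property 2, and property 3 for aligned $u$.

If $u$ is not aligned, we need the bound $\tilde O(1/n)$. The first term of (9) satisfies it by induction. For the second term, consider any of the four point masses in $\sigma_i$. The indices $i$ for which it lies below $u$ form an interval. Hence
$$(v,i)\mapsto(\delta_v\otimes\sigma_i)[0,x]$$
is a signed sum of at most eight indicators of lower orthants of $\Omega$. The triangle inequality, the definition of $\lambda$ and Lemma 3 now give the bound. ∎

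**The distributions.** Take $s=S$ and $H=H_S$. Let $B\ge1$ be a bound on all $\|\nu_c\|$ with $B=\tilde O(1)$, and set
$$\varepsilon=\frac1{6B|H|}.$$
Then $\varepsilon\le1/n$ and $1/\varepsilon=\tilde O(n)$.

Add a point $\top$ above all integer points. Let $\mu_0$ put mass $1/3$ on the origin, mass $1/2$ on $\top$, and mass $\varepsilon B$ on each point of $H$. Define
$$\mu_c=\mu_0+\varepsilon\nu_c-\varepsilon\,\nu_c(\Omega_S)\,\delta_\top .$$
By property 1 and $\varepsilon B\le1/6$, this is a probability measure.

We embed the integer points in $[0,1/2]^d$. A coordinate $j$ of block $s$ is mapped by the strictly increasing function
$$\phi_j(k)=\frac{k}{4(2K_s+1)}+\mu_0\{v\in H:v_j\le k\}.$$
We map $\top$ to $\mathbf 1=(1,\dots,1)$, and identify points and measures with their images.

For an offer $x\ne\mathbf 1$, let $\lfloor x\rfloor$ be the largest integer point whose image is at most $x$. The distribution functions $F_0$ and $F_c$ take the same values at $x$ as at $\lfloor x\rfloor$. In particular, $F_0(x)\in[\frac13,\frac12]$ and $F_c(x)\in[\frac13,\frac23]$. The second term of $\phi_j$ ensures that
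$$F_0(x)-F_0(q_c)\le\sum_j\mu_0\{v\in H:(q_c)_j<v_j\le x_j\}\le\|x-q_c\|_1 .\tag{10}$$

**The payoff.** Define
$$g(x)=\max\Big\{0,\ \max_c\Big(\frac1{18F_0(q_c)}-\|x-q_c\|_1\Big)\Big\}.$$
This function is $1$-Lipschitz, takes values in $[0,\frac16]$ and vanishes at $\mathbf 1$. It satisfies $g(q_c)F_0(q_c)\ge\frac1{18}$ and $g(q_c)\ge\frac19$.

Suppose $g(x)>0$. Let $c$ attain the maximum and put $u=\|x-q_c\|_1$. By (10),
$$g(x)F_0(x)\le\frac{1+3u}{18}-\frac u3=\frac1{18}-\frac u6 .$$
Under $\mu_0$ the optimal reward is therefore $\frac1{18}$, and every candidate attains it. The gap $\Gamma(x)=\frac1{18}-g(x)F_0(x)$ satisfies
$$\Gamma(x)\ge\min\Big\{\frac1{18},\ \frac16\min_c\|x-q_c\|_1\Big\}.$$

Suppose $\lfloor x\rfloor$ is not aligned in block $r\ge1$. For each candidate $q$, some coordinate $j$ of that block has $\lfloor x\rfloor_j\notin\{q_j-1,q_j\}$ in integer coordinates. So $x$ is at distance at least $1/(4(2K_r+1))$ from every candidate, and $\Gamma(x)\ge1/(72K_r)$.

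Put $h_c(x)=|F_c(x)-F_0(x)|/\varepsilon$. This equals $|\nu_c[0,\lfloor x\rfloor]|$ for $x\ne\mathbf 1$, and $0$ at $\mathbf 1$. By property 3 and (7), its average over $c$ is $\tilde O(m/(nK_r))$. We have $1/K_r\le72\,\Gamma(x)$ when $r\ge1$, and $1/K_0=\tilde O(\varepsilon)$. Hence there is $W'=\tilde O(1)$ with
$$\operatorname{avg}_c h_c(x)\le W'\,\frac mn\,\big(\Gamma(x)+\varepsilon\big)\qquad\text{for every offer }x.\tag{11}$$

**Change of measure.** Fix a policy, and write $\mathbb P_0$ and $\mathbb P_c$ for the laws of its history. We show that its regret is at least $\varepsilon T/72$ on one of these instances.

We may assume that its regret under $\mu_0$ is at most $\varepsilon T$. By (11), some label $c$ then has
$$\mathbb E_0\sum_t h_c(x_t)\le2W'\frac mn\,\varepsilon T.\tag{12}$$
Let $N_c$ count the rounds with $h_c(x_t)>1/3$. Since $m\le n$ and $W'\varepsilon\to0$, (12) gives $\mathbb E_0N_c\le T/8$ for large $m$. Thus $\mathbb P_0(N_c>T/2)\le1/4$.

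At an offer $x\ne\mathbf 1$, the divergence between the two laws of the feedback is at most
$$\frac{(F_c(x)-F_0(x))^2}{F_c(x)(1-F_c(x))}\le5\varepsilon^2B\,h_c(x).$$
At $\mathbf 1$ it is zero. By the chain rule, (12) and $\varepsilon\le 1/n$,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_c)\le10BW'\,\frac{Tm}{n^4}.$$

Now choose
$$m=\Big\lceil\big(T\log^CT\big)^{1/(2^{S+2}-1)}\Big\rceil,$$
with $C$ large enough in terms of $d$. Since $n^4/m=m^{2^{S+2}-1}$, the divergence is at most $1/8$ for large $T$. Pinsker's inequality gives $\mathbb P_c(N_c>T/2)\le1/2$.

Under $\mu_c$, the candidate $q_c$ earns at least $\frac1{18}+\frac\varepsilon9$. An offer with $h_c(x)\le1/3$ earns at most $\frac1{18}+\frac\varepsilon{18}$. The regret under $\mu_c$ is therefore at least
$$\frac\varepsilon{18}\,\mathbb E_c(T-N_c)\ge\frac{\varepsilon T}{72}.$$

Finally, $\varepsilon=\tilde\Omega(1/n)$ and $n=m^{2^S}$, so
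$$\varepsilon T=\tilde\Omega\Big(T^{\,1-2^S/(2^{S+2}-1)}\Big)=\tilde\Omega\big(T^{\kappa(2^{S+1})}\big).$$
As $S+1=\lceil d/2\rceil$, this is the claimed bound. ∎
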